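# Learning to Withstand Adversarial Noise – Optimal Stability for Sparse-Modeled Signals with Unknown Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals with sparse representations can be classified stably under adversarial noise when the dictionaries and the classifier are known. We show that this stability can also be learned from labeled examples, with no assumption on the distribution of the sparse codes. For every fixed relative margin, a polynomial-time algorithm learns a classifier whose certified radius is arbitrarily close to the best that can be guaranteed with full knowledge of the model. This holds under the classic coherence condition for dictionaries of bounded spectral norm. It also holds for almost every polynomially overcomplete dictionary, up to nearly linear sparsity. The method extends to convolutional and multi-layer models. The algorithm never estimates a dictionary. Instead, it learns a sum-of-squares proof that the classes are far apart. We also show that the dependence on the margin cannot be polynomial, assuming that a well-studied pseudorandom generator is secure. There are models in which clean classification is trivial and Basis Pursuit is provably robust, yet no efficient learner finds a robust classifier.

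## 1 Introduction

Small perturbations can change the decisions of accurate classifiers, and it is natural to ask which properties of the data prevent this. Romano, Aberdam, Sulam and Elad [1] gave an answer for the multi-layer convolutional sparse coding (ML-CSC) model [2, 3], with labels determined by a linear function of the deepest representation. They bounded the noise tolerated by an ideal pursuit, by Layered Thresholding (L-THR) and by Layered Basis Pursuit (L-BP). All of their classifiers use the true dictionaries and weights, and they left the learning phase as an open problem.

The obvious plan is to learn the dictionary first. Efficient recovery algorithms need codes that are random, partly random, or subject to moment conditions [4, 5, 6]. For a general distribution the dictionary is not even identifiable. The stability theorems of [1] make no such assumptions, and we want a learning theorem that makes none either.

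Our results depend on the *relative margin* $r$, which is essentially the tolerable noise divided by the largest signal norm that the model allows. A constant $r$ means that the adversary may spend a fixed fraction of that norm. We prove the following.

- For fixed $r$, a robust classifier can be learned in polynomial time for every code distribution, if the dictionary is incoherent and has bounded spectral norm. Its radius is nearly optimal in the worst case, even among classifiers that know the model (Theorem 6). Theorem 8 treats any fixed depth.
- For almost every dictionary with polynomially many atoms in $\mathbb R^N$, robust learning is possible at sparsity $N^{1-\gamma}$, for any fixed $\gamma>0$ (Theorem 7). Coherence conditions for overcomplete dictionaries stop near $\sqrt N$.
- If $r$ may be as small as $N^{-\gamma}$, robust learning under the hypotheses of Theorem 6 is cryptographically hard (Theorem 10). Hence the L-BP guarantee of [1] has no efficient learning counterpart in its full range.

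To our knowledge, these are the first efficient distribution-free robust learners for overcomplete sparse models. Their exponents are large, so they establish tractability and are not practical procedures.

Section 2 defines the model and the learning task. Section 3 presents the algorithm and the single-layer results, Section 4 the multi-layer result, and Section 5 the lower bound. All proofs are in the appendices.

## 2 Background and problem setup

### 2.1 Convolutional and multi-layer sparse coding

A signal $X=\Gamma_0\in\mathbb R^N$ is generated by $\Gamma_{i-1}=D_i\Gamma_i$ for $1\le i\le K$. The columns (atoms) of each $D_i$ have unit norm. The mutual coherence $\mu(D_i)$ is the largest absolute inner product between two different atoms.

We use only the locality of convolutional dictionaries. The coordinates of each layer are divided into $J$ *cells*, arranged on a cycle. An atom of cell $c$ is supported on cells $c$ and $c+1$ of the preceding layer. The *stripe* of $c$ is the union of cells $c-1$, $c$ and $c+1$. Thus an atom is orthogonal to all atoms outside its stripe.

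Taking $J=1$ gives general, fully connected dictionaries. For a convolutional dictionary we take cells as long as the filters. Our stripe sparsity is then at most twice the $\ell_{0,\infty}$ norm of [3]. In a multi-layer model, all layers use cells long enough for the longest filter.

**Definition 1.** A labeled model signal is a pair $(X,y)$, with $y=\pm1$, such that every stripe of $\Gamma_i$ has at most $k_i$ non-zeros, $\|\Gamma_i\|_\infty\le 1/\sqrt{k_i}$ for $1\le i\le K$, and
$$y\,(w^T\Gamma_K+\omega)\ge \mathcal O^*>0 .$$
Let $\|w\|_{[s]}$ be the Euclidean norm of the $s$ largest entries of $w$ in absolute value, and put
$$W=\min\{\|w\|_2,\ \sqrt2\,\|w\|_{[Jk_K]}\}.$$
The model has *relative margin* $r\in(0,1]$ if $\mathcal O^*\ge rW\sqrt J$.

The bound on the entries only fixes the scale in which $r$ is measured. It gives $\|\Gamma_i\|_2\le\sqrt J$. Non-zero entries may be arbitrarily small. We write
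$$\kappa_i=(2k_i-1)\,\mu(D_i),$$
and we drop the layer index when $K=1$.

### 2.2 The learning task

The learner receives independent clean examples from an arbitrary distribution on labeled model signals. It does not see the codes, the dictionaries or the weights.

**Definition 2.** The *robust error* of a classifier at radius $\epsilon$ is the probability that it mislabels $X+E$ for some $\|E\|_2\le\epsilon$. The radius $\epsilon$ is *learnable with exponent $d$* if, for all $\alpha,\beta\in(0,1)$, an algorithm reaches robust error at most $\alpha$ with probability at least $1-\beta$. Both training and classification must take time $N^{O(d)}\,\mathrm{poly}(1/\alpha,\log(1/\beta))$.

Inputs are rational, signals have norm at most $\mathrm{poly}(N)$, and polynomial factors in the bit length are suppressed.

## 3 First steps: shallow sparsity

### 3.1 Learning a certificate

Let $\mathcal X_+$ and $\mathcal X_-$ be sets containing the two classes. For polynomials $p,q$, write $p\preceq q$ if $q-p$ is a sum of squares.

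**Definition 3.** The classes are *$(R,d)$-separated*, for an even $d$, if there are polynomials $P_+,P_-$ of degree at most $d$, with coefficients bounded by $2^{N^d}$, such that $P_\pm\le0$ on $\mathcal X_\pm$ and
$$R^2\preceq\|X-X'\|_2^2+P_+(X)+P_-(X'). \tag{1}$$

Such a pair proves that the classes are at distance at least $R$, and finding one is a semidefinite program.

**Definition 4 (Certificate Learning).** Given $\epsilon,\eta,d$ and examples $(X^j,y^j)$, find $P_\pm$ of degree at most $d$ that satisfy (1) with $R^2=4(1+\eta)\epsilon^2$, and $P_{y^j}(X^j)\le0$ for all $j$. Assign a test point $Y$ to class $-1$ if, as polynomials in $Z$,
$$2(1+\eta)\epsilon^2\preceq 2\|Y-Z\|_2^2+P_+(Z), \tag{2}$$
and to class $+1$ otherwise.

**Theorem 5 (Stable Learning from a Certificate).** *Suppose that the classes are $(R,d)$-separated and $0<\eta<1$. Then every radius $\epsilon\le(1-\eta)R/2$ is learnable with exponent $d$.*

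The polynomials $P_\pm$ play the role of Kantorovich potentials. The connection between adversarial risk and optimal transport is developed in [7, 8], and sum-of-squares constraints on such potentials are used in [9]. Convex certificates also appear in robust learners for quadratic threshold functions [10] and for geometric concept classes [11]. Our main task is to show that sparse models have certificates with a nearly optimal $R$ and a degree that does not grow with the dimension or the sparsity.

### 3.2 Two-class (binary) setting

**Theorem 6 (Stable Learning of the CSC Model).** *Let $K=1$ and $0<\eta<1$. Assume that*

*a) the relative margin is $r$;*

*b) $\kappa=(2k-1)\mu(D)\le1-\eta$; and*

*c) $\|D\|_2^2\le\Lambda$.*

*Then the radius*
$$\epsilon=(1-\eta)\,r\sqrt{J(1-\kappa)}$$
*is learnable with exponent $C(\log_2 2\Lambda)^C$, where $C$ depends only on $\eta$ and $r$.*

The time is polynomial for bounded $\Lambda$, as for a union of a fixed number of orthonormal bases. Since $\|D\|_2^2$ never exceeds the number of atoms, the time is quasi-polynomial for every dictionary of polynomial size.

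For a comparison, take $J=1$ and $r=\mathcal O^*/W$. The learned radius is $(1-\eta)\mathcal O^*\sqrt{1-\kappa}/W$, where $W\le\|w\|_2$. With the true parameters, the coherence bound of [1] for the ideal pursuit is $\mathcal O^*\sqrt{1-\kappa}/(2\|w\|_2)$, and its bound for Basis Pursuit is $\mathcal O^*/(7.5k\|w\|_2)$. The sparsity condition of the latter implies $\kappa\le2/3$.

The radius cannot be improved beyond the factor $1-\eta$. Take $2k$ atoms with pairwise inner products $-\mu$, and let $w$ be the all-ones vector. Let one code equal $1/\sqrt k$ on the first $k$ atoms, and another equal $-1/\sqrt k$ on the rest. Then $r=1/\sqrt2$, and the two signals are at distance $2r\sqrt{1-\kappa}$. At radius $r\sqrt{1-\kappa}$, every classifier fails on one of them. Shrinking the codes gives examples for all smaller $r$.

Replacing activations by polynomials is a standard route to distribution-free learning [12], and we use it too. By itself it does not give robustness here. The adversary can raise one correlation $d_j^TX$ to order $\sqrt k$ times its clean range, where the approximating polynomial is useless. We need the approximation to be accurate only on clean signals. Inequality (1), which holds everywhere, takes care of the perturbed ones.

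The closest earlier works give different guarantees. Sulam, Muthukumar and Arora [13] prove robust generalization bounds and certificates for supervised sparse coding, but no guarantee for solving its non-convex training problem. Allen-Zhu and Li [14] analyze adversarial training for an orthonormal dictionary and independent coefficients. Bhaskara and Tai [15] learn a larger dictionary without distributional assumptions, with a guarantee on reconstruction error only.

### 3.3 Nearly linear sparsity

**Theorem 7 (Stable Learning Beyond Coherence).** *Let $K=J=1$, and fix $\gamma,\eta\in(0,1)$ and the relative margin $r$. Assume that*

*a) $D$ has $m\le N^{1/\gamma}$ atoms;*

*b) $\|Dv\|_2\le2\|v\|_2$ for all $k$-sparse $v$; and*

*c) every signal of the distribution satisfies $\|D^TX-\Gamma\|_\infty\le N^{-\gamma}/\sqrt k$.*

*Then, for large $N$, the radius $(1-\eta)r$ is learnable with exponent $\mathrm{poly}(1/(\gamma\eta r))$.*

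*Moreover, fix any code distribution with $k\le N^{1-\gamma}$ and $m\le N^{1/\gamma}$, and draw $D$ with independent uniform entries $\pm1/\sqrt N$. With probability $1-o(1)$, the same conclusion holds for $\alpha,\beta\ge1/N$ and for every $(w,\omega)$ of relative margin $r$.*

The first part also covers every dictionary of polynomial size with $k\mu(D)\le N^{-\gamma}$, whatever its spectral norm. The second part works at sparsities for which no efficient certificate of the restricted isometry property is known. This is possible because the proof uses that property only to evaluate polynomials on clean signals.

These problems are nonlinear. For example, let $D$ be random with $m\ge2N$, and let $\Gamma=y\mathbf 1_S/\sqrt k$, with a uniform sign $y$ and a uniform support $S$ of size $k$. With the all-ones $w$ we have $r=1/\sqrt2$, so the radius $0.7$ is learnable. However, every unit vector $u$ satisfies $\mathbb E(u^TX)^2\le k\|D\|_2^2/m=O(k/N)$. An accurate linear classifier therefore tolerates only a vanishing radius.

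### 3.4 Multi-class setting

With several classes, we learn one certificate for each pair $u,v$, using the weight difference $w_u-w_v$ in the analysis. We output the class that wins all its comparisons. A union bound over the pairs extends all the positive results, with $W$ replaced by its maximum over pairs. This maximum is at most the quantity $\phi(\mathbf W)=\max_{u\ne v}\|w_u-w_v\|_2$ of [1].

## 4 Learning bounds for the multi-layer model

**Theorem 8 (Stable Learning of the ML-CSC Model).** *Let $0<\eta<1$ and $L\ge1$. Assume that*

*a) the relative margin is $r$;*

*b) $\kappa_i\le1-\eta$ and $\|D_i\|_2^2\le\Lambda$ for all $i$; and*

*c) for $i\ge2$, the atoms of $D_i$ have $\ell_1$ norm at most $L\sqrt{k_{i-1}/k_i}$.*

*Then the radius*
$$\epsilon=(1-\eta)\,r\sqrt J\,\prod_{i=1}^K\sqrt{1-\kappa_i}$$
*is learnable with exponent $C(\log_2 2\Lambda)^C$, where $C$ depends only on $\eta,r,K$ and $L$.*

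Assumption c) holds with $L=1$ when the atoms have at most $k_{i-1}/k_i$ non-zeros. Sparse atoms are the usual way to keep the intermediate representations sparse.

The algorithm is still that of Definition 4, and it is not told the architecture. Each layer reduces the radius only by the factor $\sqrt{1-\kappa_i}$, which tends to one for incoherent dictionaries. The L-BP analysis of [1], which measures noise patchwise, loses a factor of at least $7.5$ per layer.

## 5 The price of small margins

When the dictionary is known, Basis Pursuit is efficient even for very small margins. We now show that learning is different.

Goldreich's generator draws a secret $x\in\{0,1\}^n$ and independent uniform $q$-tuples $e$ of distinct indices. It publishes the pairs $(e,\Psi(x_e))$. We use the XOR-MAJ predicate $\Psi$, which is the parity of some of the $q$ bits XORed with the majority of the others.

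**Assumption 9.** There is a constant $C_0$ with the following property. For every integer $s>1$, there is an XOR-MAJ predicate with $q\le C_0s$ such that no polynomial-time algorithm distinguishes $n^s$ published pairs from randomly labeled tuples with advantage above $1/3$.

This follows from the conjecture of Applebaum and Lovett [16], as stated in [17, Section 2.2].

**Theorem 10 (Hardness of Learning the Stability of Basis Pursuit).** *Fix $\kappa_0,\gamma\in(0,1)$, and consider the models with $K=J=1$ in which*

*a) $(2k-1)\mu(D)\le\kappa_0$ and $\|D\|_2^2\le2$;*

*b) $\mathcal O^*/\|w\|_2\ge N^{-\gamma}$; and*

*c) the label of a clean signal is the sign of its last coordinate.*

*Under Assumption 9, no learner with polynomial training and classification time achieves, for all these models and with probability $2/3$, robust error at most $1/3$ at radius $2^{-N}$.*

For $\kappa_0\le1/3$, the one-layer corollary of [1] certifies Basis Pursuit on these models at an inverse-polynomial radius. The hard dictionaries are also within $N^{-1/2}$ of a public dictionary, atom by atom. Thus even an initial estimate of that accuracy does not make learning easy.

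Computational separations between standard and robust learning were established for other data in [18, 19]. We borrow from them the device of a tiny coordinate that reveals the label. The reduction from a local generator follows Daniely and Vardi [17]. The new step is to turn the errors of a probabilistic polynomial [20] into the non-zeros of a code over an incoherent dictionary.

## 6 Conclusions

Sparse models support efficient robust learning without assumptions on the code distribution and without identifying the dictionary. For incoherent dictionaries of bounded spectral norm, every fixed relative margin can be handled in polynomial time, at a radius that is nearly optimal in the worst case. Under Assumption 9, time polynomial in both $N$ and $1/r$ is impossible.

We have not determined the best dependence of the exponent on $r$, or whether Theorem 6 needs any dependence on $\Lambda$. Noisy training data are also not treated.

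## Appendix A. Proof of Theorem 5: stable learning from a certificate

The training program is feasible, because $R^2\ge4\epsilon^2/(1-\eta)^2\ge4(1+2\eta)\epsilon^2$.

**Generalization.** The sets $\{(X,y):P_y(X)>0\}$ are halfspaces in a feature space of dimension $M=2\binom{N+d}{d}$, so their VC dimension is at most $M$. By the standard bound for consistent hypotheses [21], $O((M\log(2/\alpha)+\log(1/\beta))/\alpha)$ examples ensure, with probability $1-\beta$, that every feasible pair satisfies $\Pr[P_y(X)>0]\le\alpha$.

**Stability.** Suppose that $P_y(X)\le0$ and $\|Y-X\|_2\le\epsilon$. If $y=+1$, the right side of (2) is at most $2\epsilon^2$ at $Z=X$, so (2) fails. If $y=-1$, substitute the point $X$ for the second variable of (1). This gives
$$4(1+\eta)\epsilon^2\preceq\|Z-X\|_2^2+P_+(Z)\preceq2\|Z-Y\|_2^2+2\epsilon^2+P_+(Z),$$
so (2) holds. In both cases $Y$ is classified correctly, with slack $2\eta\epsilon^2$.

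**Running time.** Both programs have size $N^{O(d)}$, apart from the linear constraints given by the examples. In any set of variables, $1+\sum_iZ_i^d$ has a Gram matrix whose least eigenvalue is at least the reciprocal of the number of monomials. This follows from Hurwitz's sum-of-squares form of the AM–GM inequality.

Add a tiny multiple of this polynomial to each potential, and in the test (2). The slack found above absorbs the change on the bounded set of signals. Each program that should be feasible then has a relatively interior ball of feasible Gram matrices, with center and radius of polynomial bit size. The ellipsoid method applies. ∎

## Appendix B. Certifying the margin

For polynomials in $(X,X')$, write $p\sqsubseteq q$ if
$$p\preceq q+P_+(X)+P_-(X')$$
for some polynomials with $P_\pm\le0$ on $\mathcal X_\pm$. Our goal is $R^2\sqsubseteq\|X-X'\|_2^2$. We use three rules.

1. If $p\preceq q$, then $p\sqsubseteq q$.
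2. If $g(X)\le t$ on $\mathcal X_+$, then $g(X)\sqsubseteq t$. The same holds for $X'$ and $\mathcal X_-$.
3. Relations $\sqsubseteq$ may be added, chained and multiplied by positive constants.

Only $\preceq$ may be multiplied by a sum of squares. Constants in $O(\cdot)$ are absolute in Appendices B–D. All polynomials below are built from linear maps and from univariate polynomials that are bounded on an interval. The coefficient bound of Definition 3 therefore holds after enlarging $d$.

Fix one layer. Put $\bar\Gamma=\sqrt k\,\Gamma$ and $\bar k=Jk$, and define
$$\|v\|_*=\max\{\|v\|_\infty,\ \max_c\|v_c\|_1/k\},$$
where $v_c$ is the restriction of $v$ to cell $c$. Let $0<\sigma<1/2$, $\ell=\lceil\sigma^{-2}\rceil$ and $\tau=\sigma/\ell$. Assume for now that a polynomial map $a=a(X)$ satisfies, on both classes,
$$\|a\|_\infty\le1,\qquad\|a-\bar\Gamma\|_*\le\tau. \tag{3}$$

The polynomial $b(x)=1-(1-x^2)^\ell$ will serve as a support indicator. On $[-1,1]$,
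$$x^2\le b(x)\le\min\{1,\ell x^2\},\qquad(1-b(x)^2)|x|\le2|x|e^{-\ell x^2}\le\sigma .$$
Set $b_j=b(a_j)$, $\zeta_j=b_j^2$ and $A_j=\zeta_ja_j$. Let $S_c$ be the sum of $\zeta_j$ over the stripe of $c$. Treating the support of $\Gamma$ and its complement separately, we get on both classes
$$\|A-\bar\Gamma\|_*\le2\sigma,\qquad\sum_{j\in c}\zeta_j\le(1+\sigma)k,\qquad S_c\le(1+3\sigma)k. \tag{4}$$

Primes denote the same polynomials evaluated at $X'$. Put $h=A-A'$ and, coordinatewise,
$$U=bh+u,\qquad u=(1-\zeta)(1-\zeta')\,ba,$$
$$U'=b'(1-\zeta)h-u',\qquad u'=(1-\zeta)(1-\zeta')\,b'a'.$$
Here $U'$ and $u'$ are defined by these formulas. Since $\zeta+\zeta'(1-\zeta)+(1-\zeta)(1-\zeta')=1$, we have the polynomial identity
$$h_j=b_jU_j+b'_jU'_j. \tag{5}$$
This identity expresses that $h$ lives on the union of two sparse supports. The next lemma shows that it costs almost nothing in norm.

**Lemma 11.** *Let $Q_c=\sum_{j\in c}(U_j^2+U_j'^2)$. Then*
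$$Q_c\sqsubseteq\|h_c\|_2^2+O(\sigma)k,\qquad(S_c+S_c')\,Q_c\sqsubseteq2k\left(\|h_c\|_2^2+O(\sigma)k\right).$$
*The degrees involved are at most $\mathrm{poly}(1/\sigma)\deg a$.*

*Proof.* We begin with two observations.

*First observation.* Call a univariate polynomial *small* if its absolute value is at most $b$ on $[-1,1]$. Examples are $b(x)$, $xb(x)$, and $x^s$ for even $s\ge2$. Products of small polynomials are small. Call $v(x,x')$ *tame* if it is a linear combination, with total absolute coefficient $O(1)$, of nonempty products of small polynomials in $x$ or in $x'$. Write $v_j=v(a_j,a_j')$.

Each term of $v^2$ has the form $t_1t_2$, where each $t_i$ is small and depends on a single variable. Using $\pm2t_1t_2\preceq t_1^2+t_2^2$ and (4), we obtain
$$\sum_{j\in c}v_j^2\preceq B(X)+B'(X'), \tag{6}$$
where $B$ and $B'$ are sums of squares that are $O(k)$ on the classes. In particular, the left side is $\sqsubseteq O(k)$. The polynomials $h$, $U$ and $U'$ are tame.

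*Second observation.* This is a univariate case of the perturbation of Lasserre and Netzer [22]. If $g$ has degree $\Delta$ and $0\le g\le2$ on $[-1,1]$, then for an even $s=\mathrm{poly}(\Delta/\sigma)$,
$$0\preceq g(x)+\sigma^2(1+x^{2s}). \tag{7}$$
Indeed, Markov's inequality and Chebyshev's growth bound give $|g'|=O(\Delta^2)$ for $|x|\le1+\Delta^{-2}$. Hence $g\ge-\sigma^2$ for $|x|\le1+\Omega(\sigma^2/\Delta^2)$. Beyond this range, $|g(x)|\le2(2|x|)^\Delta\le\sigma^2x^{2s}$. A nonnegative univariate polynomial is a sum of squares, which proves (7).

Multiply (7) by $v^2$ for a tame $v$, and apply (6) to $v$ and to $vx^s$. This gives
$$-O(\sigma^2)k\sqsubseteq\sum_{j\in c}g(a_j)v_j^2, \tag{8}$$
and the same holds with $g(a'_j)$.

*The first claim.* Coordinatewise,
$$U^2+U'^2\preceq(1+\sigma)\big(\zeta+\zeta'(1-\zeta)^2\big)h^2+\frac2\sigma(u^2+u'^2).$$
For the first term, apply (8) to both summands on the right of
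$$h^2-\big(\zeta+\zeta'(1-\zeta)^2\big)h^2=(1-\zeta)(bh)^2+(1-\zeta')\big((1-\zeta)h\big)^2 .$$
For the second term, let $v=(1-\zeta')b$. Then
$$\sigma^2v^2-u^2=\big(\sigma^2-(1-\zeta)^2a^2\big)v^2,$$
so (8) and (6) give $\sum_{j\in c}u_j^2\sqsubseteq O(\sigma^2)k$. The same holds for $u'$. Since $\sigma\|h_c\|_2^2\sqsubseteq O(\sigma)k$, the first claim follows.

*The second claim.* Put $t=S_c/((1+3\sigma)k)$, which lies in $[0,1]$ on the classes. Apply (7) to $1-t$ and multiply by $Q_c$:
$$tQ_c\preceq Q_c+\sigma^2(1+t^{2s})Q_c.$$
By (6), $Q_c\preceq B+B'$. Therefore
$$(1+t^{2s})Q_c\preceq(1+t^{2s})B+k(1+t^{2s})^2+B'^2/k\sqsubseteq O(k).$$
Together with the first claim and $Q_c\sqsubseteq O(k)$, this gives $S_cQ_c\sqsubseteq k(\|h_c\|_2^2+O(\sigma)k)$. The term $S'_cQ_c$ is handled in the same way. ∎

**Lemma 12.** *In the deepest layer, $(4r^2-O(\sigma))\,\bar k\sqsubseteq\|h\|_2^2$.*

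*Proof.* By (4), the vector $A-\bar\Gamma$ has entries at most $2\sigma$ and $\ell_1$ norm at most $2\sigma\bar k$. Hence
$$|w^T(A-\bar\Gamma)|\le2\sigma\sqrt{\bar k}\,\|w\|_{[\bar k]}\le2\sigma W\sqrt{\bar k}.$$
The margin condition on the two classes now yields
$$(2r-4\sigma)W\sqrt{\bar k}\sqsubseteq w^Th. \tag{9}$$

Let $t=2r\sqrt{\bar k}/W$. If $W=\|w\|_2$, then $2t\,w^Th\preceq t^2W^2+\|h\|_2^2$. Otherwise $W^2=2\|w\|_{[\bar k]}^2$, and (5) gives
$$2t\,w^Th\preceq t^2\sum_jw_j^2(\zeta_j+\zeta'_j)+\sum_cQ_c\sqsubseteq(1+\sigma)t^2W^2+\|h\|_2^2+O(\sigma)\bar k .$$
The last step uses Lemma 11, together with $0\le\zeta_j\le1$ and $\sum_j\zeta_j\le(1+\sigma)\bar k$ on the classes. In either case, combining with (9) proves the lemma. ∎

## Appendix C. Proof of Theorem 7: stable learning beyond coherence

Put $\bar X=\sqrt kX$, $z=D^T\bar X$, $\theta=N^{-\gamma}$ and $q=\lceil\gamma^{-2}\rceil$, so that $m\theta^q\le1$. Take $\sigma$ to be a small constant multiple of $\eta r^2$. Since $N$ is large, $\theta$ is smaller than any required function of $\sigma$ and $q$.

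**The encoder.** Let $\ell'=\lceil4q^2/\tau^2\rceil$, and define
$$p(x)=x\big(1-(1-x^2/4)^{\ell'}\big)^q,\qquad a_j=\frac{p(z_j)}{1+\theta}.$$
On $[-2,2]$, the value $p(x)$ lies between $0$ and $x$, and $|p(x)-x|\le q|x|e^{-\ell'x^2/4}\le\tau/2$. For $|x|\le\theta$, we have $|p(x)|\le\theta(\ell'\theta^2/4)^q\le\theta/m$. Assumption c) says that $\|z-\bar\Gamma\|_\infty\le\theta$. It follows that $\|a\|_\infty\le1$ and $\|a-\bar\Gamma\|_*\le\tau/2+3\theta\le\tau$, which is (3).

**Bounds on clean signals.** Define $\rho=\bar X-DA$ and $\xi=(z-A)/(3\sigma)$. On the classes, $\bar\Gamma-A$ is a convex combination of $k$-sparse vectors with entries at most $2\sigma$. Assumption b) gives $\|\rho\|_2\le4\sigma\sqrt k$ and $\|\bar X\|_2\le2\sqrt k$.

On the support we have $|\xi_j|\le1$, and off the support $|\xi_j|\le\theta/(3\sigma)\le\sqrt\theta$. Hence $\sum_j\xi_j^{4q}\le2k$. Finally,
$$\|\bar X\|_2^2=\bar\Gamma^Tz\ge\|\bar\Gamma\|_2^2-\theta k\ge\|A\|_2^2-O(\sigma)k.$$

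**The certificate.** Expanding $\bar X'=DA'+\rho'$ gives the identity
$$\|h\|_2^2=\|\bar X-\bar X'\|_2^2+\big(\|A\|_2^2-\|\bar X\|_2^2\big)+\big(\|A'\|_2^2-\|\bar X'\|_2^2\big)+2\bar X^T\rho'+6\sigma\,\xi^TA'.$$
Both parenthesized terms are $\sqsubseteq O(\sigma)k$. So is $2\bar X^T\rho'\preceq\sigma\|\bar X\|_2^2+\|\rho'\|_2^2/\sigma$. For the last term, use $x^2\preceq1+x^{2q}$ to get
$$2\xi_jA'_j\preceq\xi_j^2\zeta'_j+\zeta'_ja_j'^2\preceq\zeta'_j+\tfrac12\big(\xi_j^{4q}+\zeta_j'^2\big)+\zeta'_ja_j'^2 .$$
Each term on the right depends on one signal only. Summing over $j$ and using (4), we find $\xi^TA'\sqsubseteq O(k)$.

Thus $\|h\|_2^2\sqsubseteq k\|X-X'\|_2^2+O(\sigma)k$. By Lemma 12,
$$4r^2(1-\eta/2)\sqsubseteq\|X-X'\|_2^2,$$
in degree $\mathrm{poly}(q/\sigma)$. Theorem 5, applied with $\eta/2$, proves the first assertion.

**Random dictionaries.** Since $k\log m=o(N)$, assumption b) holds with probability $1-o(1)$, by the restricted isometry bound for random sign matrices [23]. Fix a code and an index $j$. The vector $x=\sum_{i\ne j}\bar\Gamma_id_i$ is independent of $d_j$, and $z_j-\bar\Gamma_j=d_j^Tx$. Hoeffding's inequality gives
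$$\Pr\big[\,|d_j^Tx|>N^{-\gamma/4}\ \text{ and }\ \|x\|_2\le2\sqrt k\,\big]\le2e^{-N^{\gamma/2}/8}.$$

Sum over $j$, average over the code, and apply Markov's inequality. With probability $1-o(1)$ over $D$, assumption b) holds and assumption c), with $\gamma/4$ in place of $\gamma$, fails only on a set of codes of measure at most $e^{-N^{\gamma/3}}$. A polynomial-size sample meets this set with probability $o(1/N)$. Apply the first assertion to the remaining codes, with $\alpha/2$ and $\beta/2$. ∎

## Appendix D. Proof of Theorems 6 and 8: stable learning of the ML-CSC model

Theorem 6 is the case $K=1$ of Theorem 8. We first construct the encoder, as a polynomial version of iterative thresholding.

**Lemma 13.** *Consider a layer with $\kappa\le1-\eta$ and $\|D\|_2^2\le\Lambda$, and let $0<\tau<1$. There is a polynomial map $\Phi$ of degree at most $C(\log_22\Lambda)^C$, with $C=C(\eta,\tau)$, such that $a=\Phi(D\bar\Gamma+e)$ satisfies (3) whenever*
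$$\|D^Te\|_\infty\le\eta\tau/120\qquad\text{and}\qquad\max_c\|e_c\|_2\le\sqrt k .$$

*Proof.* Write $\mu=\mu(D)$, $G=D^TD$ and $\delta=k\mu<1$. For each $0<\nu<1$ there is a polynomial $p$ of degree $O(\eta^{-4}\log(2/(\nu\eta)))$ with
$$|p(x)-x|\le\delta+\eta/4\ \text{ for }|x|\le3,\qquad|p(x)|\le\nu x^2\ \text{ for }|x|\le\delta+\eta/8. \tag{10}$$
To construct it, take $p=xg^2$, where
$$g(x)=\Pr\big[\mathrm{Bin}(n,x^2/9)\ge n(\delta+3\eta/16)^2/9\big].$$
By Hoeffding's inequality, $g$ is within $e^{-\Omega(n\eta^4)}$ of $0$ for $|x|\le\delta+\eta/8$, and within the same distance of $1$ for $\delta+\eta/4\le|x|\le3$. Also, $0\le g\le1$ on $[-3,3]$, and Markov's inequality gives $g\le30x^2/\eta^2$. These facts imply (10).

Let $M_t=(1-\eta/2)^t$, and let $T$ be the first index with $M_T\le\tau/3$. Then $M_T\ge\tau/6$. Put $\lambda=\eta/20$ and $\nu=\lambda M_T^3/(24T\Lambda^2)$. For the input $Y=D\bar\Gamma+e$, set $a^0=0$ and
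$$a^{t+1}=a^t+M_t\,p\big(D^T(Y-Da^t)/M_t\big),$$
with $p$ applied coordinatewise. Let $S$ be the support of $\bar\Gamma$. We prove by induction that, for $t\le T$,
$$\|(\bar\Gamma-a^t)_S\|_\infty\le M_t,\qquad\|a^t_{S^c}\|_*\le\frac{t\lambda M_T}{3T}. \tag{11}$$

Put $v=(\bar\Gamma-a^t)/M_t$. The argument of $p$ is $x=Gv+D^Te/M_t$. The noise contributes at most $\lambda$ to each entry. The off-diagonal part of $G$, applied to $v_{S^c}$, contributes at most $\mu\cdot3\cdot\lambda k/3\le\lambda$.

For $j\in S$, we get $|x_j-v_j|\le(k-1)\mu+2\lambda$ and $|x_j|\le3$. By (10),
$$|v_j-p(x_j)|\le\kappa+2\lambda+\eta/4\le1-\eta/2 .$$
This proves the first part of (11) for $t+1$.

For $j\notin S$, we get $|x_j|\le\lambda/3+\delta+2\lambda\le\delta+\eta/8$, and so $|p(x_j)|\le\nu x_j^2\le4\nu$. Every stripe of $v$ has norm at most $\sqrt{2k}$. By locality,
$$\|x_c\|_2\le\Lambda\sqrt{2k}+\sqrt{2\Lambda k}/M_T,\qquad\text{so}\qquad\|x_c\|_2^2\le8\Lambda^2k/M_T^2 .$$
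The increment off $S$ therefore has $\|\cdot\|_*$ norm at most $8\nu\Lambda^2/M_T^2=\lambda M_T/(3T)$. This completes the induction.

Finally, $a=a^T/(1+M_T)$ satisfies $\|a\|_\infty\le1$ and $\|a-\bar\Gamma\|_*\le3M_T\le\tau$. Its degree is at most $(\deg p)^T$. ∎

**Encoding all layers.** Let $\sigma$ be a small constant multiple of $\eta^{K+1}r^2/K$, and let $\tau$ be as in Appendix B. Set $\tau_K=\tau$ and $\tau_{i-1}=\eta\tau_i/(120L)$. Let $\Phi_i$ be the map of Lemma 13 for layer $i$ and accuracy $\tau_i$. Define
$$a_1=\Phi_1\big(\sqrt{k_1}\,X\big),\qquad a_i=\Phi_i\big(\sqrt{k_i/k_{i-1}}\;a_{i-1}\big).$$
The input error of layer $i\ge2$ is $e=\sqrt{k_i/k_{i-1}}\,(a_{i-1}-\bar\Gamma_{i-1})$. By induction, each cell of $e$ has squared norm at most $\tau_{i-1}^2k_i$, and assumption c) gives $\|D_i^Te\|_\infty\le L\tau_{i-1}$. Hence (3) holds in every layer.

**One layer nearly preserves distances.** The matrix $H=G-(1+\mu)I$ has entries of magnitude at most $\mu$, and $H_{ij}=0$ unless $i$ lies in the stripe of $j$. Expand $h_ih_j$ by (5). Each of the four resulting products is bounded as in
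$$\pm2\,b_iU_i\,b'_jU'_j\preceq b_i^2U_j'^2+b_j'^2U_i^2 .$$
Summing and applying Lemma 11, we obtain
$$-h^THh\preceq\mu\sum_c(S_c+S'_c)Q_c\sqsubseteq2k\mu\|h\|_2^2+O(\sigma)\bar k .$$
Since $\|Dh\|_2^2=(1+\mu)\|h\|_2^2+h^THh$, it follows that
$$(1-\kappa)\|h\|_2^2\sqsubseteq\|Dh\|_2^2+O(\sigma)\bar k. \tag{12}$$

**Chaining the layers.** From here on, subscripts denote layers. Put $F_0=X$ and $F_i=A_i/\sqrt{k_i}$. Let $g_i=F_i-F_i'$ and $\rho_i=F_{i-1}-D_iF_i$.

In any layer, a vector with $\|v\|_*\le2\sigma$ satisfies
$$\|v\|_2^2\le4\sigma^2Jk,\qquad\|Dv\|_2^2\le\|v\|_1\|Gv\|_\infty\le16\sigma^2Jk .$$
By (4) and $\Gamma_{i-1}=D_i\Gamma_i$, we conclude that $\|\rho_i\|_2^2\le36\sigma^2J$ on the classes. Moreover, $D_ig_i=g_{i-1}-\rho_i+\rho'_i$, so
$$\|D_ig_i\|_2^2\preceq(1+\sigma)\|g_{i-1}\|_2^2+\frac4\sigma\big(\|\rho_i\|_2^2+\|\rho_i'\|_2^2\big).$$
Combining this with (12) gives
$$(1-\kappa_i)\|g_i\|_2^2\sqsubseteq(1+\sigma)\|g_{i-1}\|_2^2+O(\sigma)J .$$

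Lemma 12 states that $(4r^2-O(\sigma))J\sqsubseteq\|g_K\|_2^2$. Chaining from layer $K$ down to the signal yields
$$4r^2J(1+\sigma)^{-K}\prod_i(1-\kappa_i)-O(K\sigma)J\sqsubseteq\|X-X'\|_2^2 .$$
The product is at least $\eta^K$. By the choice of $\sigma$, the left side is at least $(1-\eta/2)\,4r^2J\prod_i(1-\kappa_i)$. All degrees are at most $C(\log_22\Lambda)^C$. Theorem 5, applied with $\eta/2$, completes the proof. ∎

## Appendix E. Proof of Theorem 10: hardness of learning

Alman and Williams [20, Theorem 1.2] proved the following. For every symmetric Boolean function of $q$ bits, there is a random integer polynomial of degree $O(\sqrt{q\log(1/\delta)})$ that equals the function on each fixed input with probability at least $1-\delta$.

Put $\delta=\kappa_0/8$ and regard $\Psi$ as $\pm1$-valued. It is then a product of two symmetric functions. Apply the cited theorem to each with error $\delta/4$, multiply, and take sufficiently many independent samples. We obtain multilinear polynomials $p_1,\dots,p_{M_0}$ of degree at most $\Delta=O(\sqrt{q\log(1/\delta)})$ such that, on every input, at most $\delta M_0$ of them differ from $\Psi$. Let $V\ge1$ bound their coefficients. Neither $M_0$ nor $V$ depends on the secret length $n$, which we take to be large.

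**Features.** A *feature* is a pair $\varphi=(I,f)$, where $I\subseteq[q]$, $|I|\le\Delta$ and $f\in[n]^I$. Let $s_0$ be the number of such sets $I$, and let $F$ be the number of features. Then $n\le F\le s_0n^\Delta$. A tuple $e$ *activates* the $s_0$ features $(I,e_I)$. Set
$$M=M_0F^{\lceil1/\gamma\rceil},\qquad t=\lfloor\delta M/s_0\rfloor,\qquad\theta=\frac1{4VM\sqrt F},\qquad N=Ft+M+1 .$$

Repeat the list of polynomials until it has length $M$. For a secret $x$, define $c_\varphi\in\mathbb R^M$ as follows. Its $l$-th entry is the coefficient of the monomial $I$ in $p_l$, multiplied by $\prod_{i\in I}x_{f_i}$. The sum of $c_\varphi$ over the features activated by $e$ is the vector $v$ with $v_l=p_l(x_e)$. All but at most $\delta M$ of its entries equal the label $y=\Psi(x_e)$.

**The dictionary.** Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto the complement of the all-ones vector. In $\mathbb R^{Ft}\oplus\mathbb R^M\oplus\mathbb R$, with standard basis vectors $\mathbf e$, take the unnormalized atoms
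$$(\mathbf e_{\varphi,i},\,-\theta\Pi c_\varphi,\,0)\quad(i\le t),\qquad(0,\,\Pi\mathbf e_l,\,0)\quad(l\le M),\qquad(0,0,1).$$
We call the first kind feature atoms and the second kind simplex atoms. All squared norms lie in $[1/2,2]$, and feature atoms have norm at least one.

After normalization, two simplex atoms have inner product $-1/(M-1)$. A feature atom and a simplex atom have inner product at most $2\sqrt2\,\theta V\le1/M$ in magnitude. For two feature atoms the bound is $\theta^2MV^2\le1/M$. Hence $\mu(D)=1/(M-1)$.

The block-diagonal part of $D$ has norm $\sqrt{M/(M-1)}$. The remaining block has Frobenius norm at most $\theta V\sqrt{MFt}\le1/4$. Thus $\|D\|_2^2\le2$. The secret moves each atom by at most $\theta V\sqrt M\le N^{-1/2}$ from its position at $\theta=0$.

**The signals.** Represent the example $(e,y)$ by
$$\tilde X(e,y)=\Big(\sum_{\varphi\text{ active}}\ \sum_{i\le t}\mathbf e_{\varphi,i},\ \ 0,\ \ 2^{-N}y\Big).$$
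This vector can be computed without the secret. Since $\Pi v=\Pi(v-y\mathbf 1)$, it is the combination of the unnormalized atoms with the following coefficients:

- $1$ on each active feature atom;
- $\theta t(v_l-y)$ on the $l$-th simplex atom;
- $2^{-N}y$ on the last atom.

The sparsity is at most $k=s_0t+\lfloor\delta M\rfloor+1\le2\delta M+1$. Therefore $(2k-1)\mu(D)\le\kappa_0$. Since $|v_l-y|\le2s_0V$, all coefficients are at most $2$ after the atoms are normalized. The signal $X=\tilde X/(2\lceil\sqrt k\rceil)$ thus has the scale required by Definition 1.

**The classifier.** On the unnormalized coefficients, use the weight $\theta\mathbf 1^Tc_\varphi$ for each feature atom, $-1$ for each simplex atom, and $0$ for the last atom. With $\omega=0$, the score of $\tilde X$ is
$$\theta t\sum_lv_l-\theta t\sum_l(v_l-y)=\theta tMy .$$
After normalization, $\|w\|_2^2\le2\big(M+Ft(\theta MV)^2\big)\le4M$. Consequently, for a constant $c>0$ independent of $n$,
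$$\frac{\mathcal O^*}{\|w\|_2}\ge\frac{\theta tM}{4\lceil\sqrt k\rceil\sqrt M}\ge\frac c{\sqrt F}\ge\frac1F\ge N^{-\gamma}.$$
Every secret therefore defines a model satisfying a), b) and c).

**The reduction.** Suppose that a learner as in the theorem exists, with training and classification time at most $N^B$. We have $N\le n^{C\sqrt q}$ for large $n$, where $C$ depends only on $\kappa_0$ and $\gamma$. Choose $s>BC\sqrt{C_0s}+1$, and take the predicate given by Assumption 9. Then $N^B+n\le n^s$.

Given $n^s$ labeled tuples, convert the first $N^B$ into signals and train on them, stopping any computation that exceeds its time bound. Convert $n$ further tuples into signals and set their last coordinate to zero. Accept if the classifier mislabels at most $40\%$ of these.

If the labels come from the generator, the training examples are independent samples from a valid model. Erasing the last coordinate is a perturbation of norm at most $2^{-N}$. We therefore accept with probability at least $2/3-o(1)$. If the labels are random, the test labels are independent of the predictions, and we accept with probability $o(1)$. This contradicts Assumption 9. ∎
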